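\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\C{{\mathcal C}}
\def\V{{\mathcal V}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\Lip{{\rm Lip}}
\def\teta{\tilde{\eta}}

\title{A Nearest Center Approach for Pointwise Error Estimates\\ with Localized Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A paper of Mason, Mhaskar, and Guo (arXiv:2110.01670) gives pointwise error estimates for two least squares fits by localized kernels on a metric measure space: the minimizer of the empirical risk and the minimizer of the theoretical loss.
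We prove both theorems by one short, self-contained argument.
It rests on a single inequality: at every point, a linear combination of the kernels is close to the one term whose center is nearest.
Evaluating this inequality at the centers gives the first theorem, and integrating it gives the second.
We also show by examples that the printed statements need two small corrections.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many learning problems, such as the recognition of gestures from radar measurements, the training data is too sparse to determine the target function everywhere.
One can still ask how a fitted model behaves at a given point, in terms of the distance from that point to the data.

Mason, Mhaskar, and Guo \cite{mmg} answer this question for models $\sum_k a_k\Phi_N(\circ,y_k)$, where the kernel $\Phi_N$ is localized at a scale $1/N$ that is small compared with the separation of the centers $y_k$.
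Their main results are \cite[Theorems~4.1 and 4.2]{mmg}.
The first treats the empirical risk minimizer, and the second treats the minimizer of the mean square loss with respect to a probability measure $\tau$.
Each minimizer is small away from the centers.
Near them it approximates the target function, up to an explicit weight in the second case.

The proof in \cite{mmg} introduces regular measures and estimates their integrals over dyadic annuli.
From this it derives an inversion theorem for kernel matrices, using a cited result of linear algebra.
To apply that theorem to the normal equations, it then shows that the iterated kernel $\Psi_N(x,y)=\int\Phi_N(x,z)\Phi_N(y,z)\,d\tau(z)$ is again localized, Lipschitz continuous, and of the right size on the diagonal.
The error estimates are deduced separately for the two minimizers.

We work with the model itself and never estimate an off-diagonal value of $\Psi_N$.
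At any point of the space, all the terms of the model other than the nearest one have a small sum.
Therefore the $j$-th coefficient can be read off, with a small error, either by evaluating the model at $y_j$ or by integrating it against the $j$-th kernel.
These two operations are precisely the ones that define the two minimizers.

The contributions of this paper are the following.
\begin{itemize}
\item We prove both theorems in their full generality, with the same exponents, from one integral and two short lemmas. No result of \cite{mmg} or of any other paper is used.
\item We dispense with regular measures, the counting of centers in balls, the dyadic decomposition, and the localization and Lipschitz estimates for $\Psi_N$.
\item We correct two points in the printed statements: a factor $\|F\|_\infty$ is missing from one term, and a lower bound such as $N\ge 1$ is needed on unbounded spaces. Examples show that the statements are false without these changes.
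\end{itemize}

Section~\ref{sec:related} describes earlier work and what we take from it.
Section~\ref{sec:background} fixes the setting.
The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Related Works}\label{sec:related}

It is a classical idea that localization and separation make a kernel matrix diagonally dominant.
Kunis and Potts \cite[Section~4]{kp} carry this out on the torus, by counting nodes in rings and applying Gershgorin's theorem.
Mhaskar and Poggio \cite{mp} use interpolation by localized trigonometric kernels to study training and generalization errors, and their work is the direct predecessor of \cite{mmg}.
The bound for the inverse of a diagonally dominant matrix, which we reprove in Lemma~\ref{lem:solve}, is well known; see Varah \cite{varah}.
In \cite{mmg} it is quoted from \cite{eignet}.

For continuous least squares, Hangelbroek, Narcowich, Sun, and Ward \cite{hnsw} bound the uniform norm of the projector onto kernel spaces on manifolds.
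They use quasi-uniform centers and a localized Lagrange basis, and control the inverse of the Gram matrix by splitting off a banded part.
They also use a comparison of the principal term with the off-center terms, on small balls around the centers, to prove that this basis is stable.

The closest work is \cite{mmg} itself, and we know of no other proof of its two theorems.
We keep three of its ideas: the disjoint balls around the centers, diagonal dominance, and the lower bound for $\Psi_N(y,y)$ obtained from Lipschitz continuity.
That paper also isolates the nearest term for points close to a center, and notes informally in Section~5.1.5 that such models resemble nearest neighbor estimates.
The comparison of a sum with an integral and the distribution function formula are standard.
Our contribution is to establish the nearest center inequality first, on the whole space, and to derive the solvability of both problems and all the error estimates from it.

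\section{Technical Background}\label{sec:background}

We recall the space and the kernels of \cite{mmg} in Section~\ref{sec:kernels}, and the two minimization problems in Section~\ref{sec:problems}.

\subsection{The Space and the Kernels}\label{sec:kernels}

Fix integers $S>q\ge 1$.
Let $(\XX,\rho)$ be a metric space with a Borel measure $\mu^*$, and write $\BB(x,r)$ for the closed ball with center $x$ and radius $r$.
We denote by $C(\XX)$ the bounded, uniformly continuous real functions on $\XX$, with the supremum norm $\|\cdot\|_\infty$.
We set $\|f\|_\Lip=\sup_{x\ne x'}|f(x)-f(x')|/\rho(x,x')$, and $\Lip(\XX)=\{f\in C(\XX):\|f\|_\Lip<\infty\}$.

\medskip
\noindent\textbf{Constant convention}\\[1ex]
\textit{We write $A\ls B$, or $B\gs A$, if $A\le cB$ with $c$ independent of $N$, the centers and their number, the target function, the coefficients, and the points and radii involved.
We write $A\sim B$ if both $A\ls B$ and $B\ls A$ hold.
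As in \cite{mmg}, constants may depend on $q$, $S$, the constants in the hypotheses, and the upper and lower bounds of the density $f_0$ in Theorem~\ref{thm:theoretical}.}
\medskip

We assume throughout that for all $x\in\XX$,
\begin{equation}\label{eq:balls}
\mu^*(\BB(x,r))\ls r^q\quad (r>0),\qquad\qquad \mu^*(\BB(x,r))\gs r^q\quad (0<r\le 1).
\end{equation}
In \cite{mmg} the space is also locally compact and its spheres have measure zero. We need neither condition.

\begin{definition}\label{def:admissible}
A family of symmetric kernels $\Phi_N:\XX\times\XX\to\RR$ is \textbf{admissible} if, for all $x,x',y\in\XX$,
\begin{equation}\label{eq:admissible}
|\Phi_N(x,y)|\ls\frac{N^q}{\max(1,(N\rho(x,y))^S)},\qquad
|\Phi_N(y,y)|\sim N^q,\qquad
|\Phi_N(x,y)-\Phi_N(x',y)|\ls N^{q+1}\rho(x,x').
\end{equation}
\end{definition}

\subsection{The Two Minimization Problems}\label{sec:problems}

Let $\C=\{y_1,\cdots,y_M\}$ consist of $M\ge 2$ distinct points of $\XX$, called centers, and put
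$$
\eta=\min_{j\ne k}\rho(y_j,y_k),\qquad \teta=\min(1,\eta),\qquad \delta(x)=\min_k\rho(x,y_k),\qquad
\V(\C)=\mathsf{span}\{\Phi_N(\circ,y_k)\}_{k=1}^M.
$$
Given a target function $F$ and a probability measure $\tau$, the \textbf{empirical risk} and the \textbf{theoretical loss} of $P\in\V(\C)$ are, respectively,
$$
\sum_{j=1}^M|F(y_j)-P(y_j)|^2\qquad\mbox{and}\qquad\int_\XX|F-P|^2\,d\tau .
$$
The estimate for the second problem is expressed in terms of
$$
\Psi_N(y,y)=\int_\XX\Phi_N(y,z)^2\,d\tau(z),\qquad \sigma_N(f)(y)=\int_\XX f(z)\Phi_N(y,z)\,d\mu^*(z).
$$

\section{Theoretical Results}\label{sec:main}

In this section $\{\Phi_N\}$ is admissible, \eqref{eq:balls} holds, $N\ge 1$, and $F\in\Lip(\XX)$.
The first theorem is \cite[Theorem~4.1]{mmg}.

\begin{theorem}\label{thm:empirical}
There is a constant $C>0$, independent of $F$, $N$, and $\C$, such that for $N\ge C/\eta$ the empirical risk has a unique minimizer $P_E\in\V(\C)$, and $P_E(y_j)=F(y_j)$ for $j=1,\cdots,M$.
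If $\delta(x)>\teta/3$, then
\begin{equation}\label{eq:Efar}
|P_E(x)|\ls (N\teta)^{-S}\|F\|_\infty .
\end{equation}
For every $x\in\XX$, and in particular if $\delta(x)\le\teta/3$,
\begin{equation}\label{eq:Enear}
|P_E(x)-F(x)|\ls (N\|F\|_\infty+\|F\|_\Lip)\,\delta(x)+(N\eta)^{q-S}\|F\|_\infty .
\end{equation}
\end{theorem}

The last term in \eqref{eq:Enear} is at most the term $(N\teta)^{q-S}\|F\|_\infty$ that appears in \cite{mmg}.
The second theorem is \cite[Theorem~4.2]{mmg}.

\begin{theorem}\label{thm:theoretical}
Let $d\tau=f_0\,d\mu^*$ be a probability measure with $f_0\in C(\XX)$ and $\inf f_0>0$, and write $g=f_0F$.
There is a constant $C>0$, independent of $F$, $N$, and $\C$, such that for $N\ge C/\eta$ the theoretical loss has a unique minimizer $P_T\in\V(\C)$.
If $\delta(x)>\teta/3$, then
\begin{equation}\label{eq:Tfar}
|P_T(x)|\ls (N\teta)^{-S}\|g\|_\infty .
\end{equation}
If $\delta(x)=\rho(x,y_\ell)$, and in particular if $\rho(x,y_\ell)\le\teta/3$, then
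\begin{equation}\label{eq:Tnear}
\left|P_T(x)-\frac{\Phi_N(x,x)}{\Psi_N(y_\ell,y_\ell)}\,g(x)\right|
\ls (N\eta)^{q-S}\|g\|_\infty+\|g-\sigma_N(g)\|_\infty+(N\|g\|_\infty+\|g\|_\Lip)\,\delta(x).
\end{equation}
\end{theorem}

Apart from evident misprints in \cite{mmg}, such as $P_E$ for $P_T$ in \eqref{eq:Tfar}, these statements depart from the printed ones in two further respects.
The following remarks show that both changes are forced.

\begin{rem}\label{rem:homogeneous}
{\rm
In \cite{mmg}, the factors $N\|F\|_\infty$ in \eqref{eq:Enear} and $N\|g\|_\infty$ in \eqref{eq:Tnear} are printed as $N$.
Our estimates give the printed ones when $\|F\|_\infty\le 1$ and $\|g\|_\infty\le1$, respectively.
Without a normalization the printed ones fail.
Take $\XX=\RR/\ZZ$ with $\tau=\mu^*$ the Lebesgue measure, $q=1$, $S=2$, $\Phi_N=N(1-N\rho)_+$, and $\C=\{0,1/2\}$.
Let $N\ge 6$, $F\equiv N$, and $x=1/N$.
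Every element of $\V(\C)$ vanishes at $x$, while $\sigma_N(F)=F$ and $\Psi_N(0,0)=2N/3$.
So the left hand sides of \eqref{eq:Enear} and \eqref{eq:Tnear} are $N$ and $3N/2$, but both printed right hand sides equal $3$.
\qed}
\end{rem}

\begin{rem}\label{rem:smallN}
{\rm
The condition $N\ge1$ is not printed in the two theorems of \cite{mmg}, although its proofs use it (see Lemma~6.2 there).
On a bounded space it follows from $N\ge C/\eta$ once $C\ge\mathsf{diam}(\XX)$.
This covers Theorem~\ref{thm:theoretical}, where $\mu^*(\XX)\le 1/\inf f_0$, whereas an unbounded space would contain infinitely many disjoint unit balls and have infinite measure.

In Theorem~\ref{thm:empirical} the condition cannot be dropped.
Give $\XX=\{1,2,\cdots\}\times[0,1]$ the product of the counting and Lebesgue measures, and the metric $\rho((k,s),(m,t))=|s-t|+\max(k,m)\mathbf{1}_{k\ne m}$.
Then \eqref{eq:balls} holds with $q=1$.
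For integers $n\ge2$, let $h_n$ equal $1$ at $0$, equal $-1/(n-1)$ on $[1,2\sqrt n]$, vanish on $[2\sqrt n+1,\infty)$, and be linear on the two remaining intervals.
Put $\Phi_N=Nh_n(N\rho)$ if $N=n^{-1/2}$, and $\Phi_N=N(1-N\rho)_+$ for all other $N>0$.
Since $h_n$ is $2$-Lipschitz and $|h_n(t)|\le\min(1,18t^{-2})$, this family is admissible with $S=2$.
For $N=n^{-1/2}$ and $\C=\{(k,0):n<k\le 2n\}$, we have $N\eta\ge\sqrt n\to\infty$.
Yet $\sum_jP(y_j)=0$ for every $P\in\V(\C)$, so $F\equiv1$ cannot be interpolated.
\qed}
\end{rem}

\section{Proofs}\label{sec:proofs}

We may take $C\ge 1$, so that $N\eta\ge1$ and $N\teta=\min(N,N\eta)\ge1$. We write
\begin{equation}\label{eq:small}
\theta=(N\eta)^{q-S},\qquad \epsilon=N^{-S}\eta^{q-S}\teta^{-q}=\theta\,(N\teta)^{-q},
\qquad\mbox{so that}\qquad \epsilon\le\theta\le1,\qquad \epsilon\le (N\teta)^{-S}.
\end{equation}
Let $\phi_k=\Phi_N(\circ,y_k)/\Phi_N(y_k,y_k)$.
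For $a\in\RR^M$, put $P_a=\sum_ka_k\phi_k$ and $\|a\|=\max_k|a_k|$.
By \eqref{eq:admissible},
\begin{equation}\label{eq:phi}
|\phi_k(x)|\ls(1+N\rho(x,y_k))^{-S},\qquad |\phi_k(x)-1|\ls N\rho(x,y_k).
\end{equation}
We need one integral. For $x\in\XX$ and $r>0$, Tonelli's theorem and \eqref{eq:balls} give
\begin{equation}\label{eq:integral}
\int_\XX\frac{d\mu^*(z)}{(r+\rho(x,z))^S}=S\int_0^\infty\frac{\mu^*(\BB(x,t))}{(r+t)^{S+1}}\,dt\ls\int_0^\infty(r+t)^{q-S-1}\,dt\ls r^{q-S}.
\end{equation}

The first lemma is the nearest center inequality.

\begin{lemma}\label{lem:nearest}
If $x\in\XX$ and $y_\ell$ is a center nearest to $x$, then $|P_a(x)-a_\ell\phi_\ell(x)|\ls\epsilon\|a\|$ for all $a\in\RR^M$.
\end{lemma}

\begin{proof}
For $k\ne\ell$ we have $\eta\le\rho(x,y_\ell)+\rho(x,y_k)\le2\rho(x,y_k)$.
Hence $\eta+\rho(x,z)\le4\rho(x,y_k)$ for $z\in\BB(y_k,\teta/3)$.
These balls are disjoint, and each has measure $\gs\teta^q$.
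So \eqref{eq:phi} and \eqref{eq:integral} yield
$$
\sum_{k\ne\ell}|\phi_k(x)|\ls N^{-S}\sum_{k\ne\ell}\rho(x,y_k)^{-S}
\ls N^{-S}\teta^{-q}\int_\XX\frac{d\mu^*(z)}{(\eta+\rho(x,z))^S}\ls\epsilon ,
$$
which proves the lemma.
\end{proof}

The second lemma solves any system of conditions that approximately reads off the coefficients.

\begin{lemma}\label{lem:solve}
Let $\lambda_1,\cdots,\lambda_M$ be linear functionals on $\V(\C)$ such that
\begin{equation}\label{eq:read}
|\lambda_j(P_a)-a_j|\ls\theta\|a\|,\qquad a\in\RR^M,\ j=1,\cdots,M.
\end{equation}
Let $N\eta\ge C$, where $C$ is large enough in terms of the constant in \eqref{eq:read}.
Then for each $b\in\RR^M$ there is exactly one $P\in\V(\C)$ with $\lambda_j(P)=b_j$ for all $j$.
If $y_\ell$ is a center nearest to $x$, then
\begin{align}
|P(x)-b_\ell\phi_\ell(x)|&\ls\theta\|b\|, \label{eq:near}\\
|P(x)|&\ls(N\teta)^{-S}\|b\|\qquad\mbox{if }\delta(x)>\teta/3. \label{eq:far}
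\end{align}
\end{lemma}

\begin{proof}
Put $Ta=(\lambda_j(P_a))_{j=1}^M$.
Since $\theta\le C^{q-S}$, a large $C$ gives $\|Ta-a\|\le\|a\|/2$, and so $\|a\|\le2\|Ta\|$.
Thus $T$ is injective, hence bijective, and the unique solution is $P=P_a$ with $a=T^{-1}b$.
It satisfies $\|a\|\le2\|b\|$ and, by \eqref{eq:read}, $|a_\ell-b_\ell|\ls\theta\|b\|$.
Now \eqref{eq:near} follows from Lemma~\ref{lem:nearest}, since $|\phi_\ell|\ls1$ and $\epsilon\le\theta$.
The same lemma gives $|P(x)|\ls(|\phi_\ell(x)|+\epsilon)\|b\|$, which implies \eqref{eq:far} by \eqref{eq:phi} and \eqref{eq:small}.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{thm:empirical}.}
Take $\lambda_j(P)=P(y_j)$ and $b_j=F(y_j)$.
Lemma~\ref{lem:nearest} at $x=y_j$ gives \eqref{eq:read}.
By Lemma~\ref{lem:solve}, exactly one element $P_E$ of $\V(\C)$ has zero risk, and it is therefore the unique minimizer.
The estimate \eqref{eq:Efar} is \eqref{eq:far}.
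For \eqref{eq:Enear}, combine \eqref{eq:near} with the following consequence of \eqref{eq:phi}:
$$
|F(y_\ell)\phi_\ell(x)-F(x)|\le\|F\|_\infty|\phi_\ell(x)-1|+|F(y_\ell)-F(x)|\ls(N\|F\|_\infty+\|F\|_\Lip)\,\delta(x).
$$
\qed
\medskip

\noindent\textsc{Proof of Theorem~\ref{thm:theoretical}.}
By \eqref{eq:phi}, we have $\phi_j\ge1/2$ on $\BB(y_j,c/N)$ for some constant $c\in(0,1]$.
Together with \eqref{eq:balls}, this gives the first of the estimates
\begin{equation}\label{eq:mass}
d_j:=\int_\XX\phi_j^2\,d\tau\gs N^{-q},\qquad \int_\XX|\phi_j|\,d\mu^*\ls N^{-q}.
\end{equation}
The second follows from \eqref{eq:phi} and \eqref{eq:integral} with $r=1/N$. Take
$$
\lambda_j(f)=\frac1{d_j}\int_\XX f\phi_j\,d\tau,\qquad b_j=\lambda_j(F).
$$
Then $\|b\|\ls\|g\|_\infty$ by \eqref{eq:mass}.
An element $P\in\V(\C)$ minimizes the loss if and only if $F-P$ is orthogonal in $L^2(\tau)$ to every $\phi_j$, that is, $\lambda_j(P)=b_j$ for all $j$.

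To check \eqref{eq:read}, fix $j$, put $R=P_a-a_j\phi_j$, and let $z\in\XX$.
If $y_j$ is a center nearest to $z$, then $|R(z)|\ls\theta\|a\|$ by Lemma~\ref{lem:nearest}.
Otherwise, the lemma still gives $|R(z)|\ls\|a\|$, and now $\rho(z,y_j)\ge\eta/2$, so that $|\phi_j(z)|\ls N^{-S}(\eta+\rho(z,y_j))^{-S}$.
In both cases,
$$
|R(z)\phi_j(z)|\ls\|a\|\left\{\theta|\phi_j(z)|+N^{-S}(\eta+\rho(z,y_j))^{-S}\right\}.
$$
We integrate, using the boundedness of $f_0$, \eqref{eq:mass}, and \eqref{eq:integral} with $r=\eta$. Since $\lambda_j(\phi_j)=1$, we obtain
$$
|\lambda_j(P_a)-a_j|=|\lambda_j(R)|\ls N^q\|a\|\left\{\theta N^{-q}+N^{-S}\eta^{q-S}\right\}=2\theta\|a\|.
$$

Lemma~\ref{lem:solve} now gives the unique minimizer $P_T$, the estimate \eqref{eq:Tfar}, and $|P_T(x)-b_\ell\phi_\ell(x)|\ls\theta\|g\|_\infty$.
By the definitions and \eqref{eq:mass},
$$
b_\ell\phi_\ell(x)=\frac{\Phi_N(x,y_\ell)\,\sigma_N(g)(y_\ell)}{\Psi_N(y_\ell,y_\ell)},\qquad
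\Psi_N(y_\ell,y_\ell)=\Phi_N(y_\ell,y_\ell)^2d_\ell\gs N^q .
$$
Finally, \eqref{eq:admissible} and the symmetry of $\Phi_N$ show that
\begin{align*}
|\Phi_N(x,y_\ell)\sigma_N(g)(y_\ell)-\Phi_N(x,x)g(x)|
&\le|\Phi_N(x,y_\ell)|\,|\sigma_N(g)(y_\ell)-g(x)|+|\Phi_N(x,y_\ell)-\Phi_N(x,x)|\,|g(x)|\\
&\ls N^q\left\{\|g-\sigma_N(g)\|_\infty+\|g\|_\Lip\,\delta(x)+N\|g\|_\infty\,\delta(x)\right\}.
\end{align*}
Dividing by $\Psi_N(y_\ell,y_\ell)$ completes the proof of \eqref{eq:Tnear}.
\qed

\section{Conclusions}\label{sec:conclusions}

Both main theorems of \cite{mmg} follow from the fact that only the nearest center matters at any point.
This fact controls the normal equations as well as the interpolation equations, so no theory of the iterated kernel is required.
The proof also gives a precise form to the nearest neighbor interpretation suggested in \cite{mmg}.
By \eqref{eq:near}, each minimizer equals $b_\ell\phi_\ell$ on the whole Voronoi cell of $y_\ell$, up to an error of order $(N\eta)^{q-S}\|b\|$.
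The two minimizers differ, to this accuracy, only in the number $b_\ell$: it is the value of $F$ at $y_\ell$ for the empirical risk, and a weighted integral of $F$ concentrated near $y_\ell$ for the theoretical loss.

\end{document}
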